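# UNIFORM ISOLATION OF THE MINIMIZER OF A PRIMAL-DUAL AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gill and Robinson proved that a primal-dual solution satisfying the second-order sufficient condition is an isolated minimizer of their primal-dual augmented Lagrangian when the multiplier estimate is exact and the parameter $\mu$ is small. The neighborhood of isolation depends on $\mu$. We show, also without a constraint qualification, that for a $C^2$ objective and real-analytic constraints the neighborhood can be taken independent of $\mu$ and unbounded in the dual variables. It contains exactly one stationary point. Quadratic growth, an error bound and a Polyak-Łojasiewicz inequality hold there in a weighted norm, with constants independent of $\mu$.

The distance of the estimate from the multiplier set may be as large as a small multiple of $\mu^{-1/2}$, provided that its projection onto that set is near the given multiplier. Primal bounds are allowed under the strong second-order condition, as are dual bounds that do not exclude the minimizer. For $C^k$ constraints with $k\ge2$, the same conclusions hold for small $\mu$ within the primal radius $R\mu^{1/(2k-2)}$, where $R$ is any constant. Both exponents are best possible, and a fixed radius need not exist for $C^\infty$ constraints.

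**Key words.** Nonlinear programming, augmented Lagrangian methods, primal-dual methods, degenerate constraints, error bounds, curve selection.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C31, 32B20

## 1. Introduction

The subject of this paper is the set of stationary points of the subproblems that an augmented Lagrangian method generates for

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)\quad\text{subject to}\quad c(x)=0,\quad x_i\ge0\ \ (i\in\mathcal I).$$

Here $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are at least twice continuously differentiable, and $\mathcal I\subseteq\{1,\dots,n\}$. The case $\mathcal I=\emptyset$ is called (NEP).

The method of Hestenes [10] and Powell [16] minimizes a sequence of functions that depend on a multiplier estimate $y_e$ and a parameter $\mu>0$. Gill and Robinson [8] proposed the generalization

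$$\mathcal M(x,y\,;y_e,\mu,\nu)=f(x)-c(x)^Ty_e+\frac1{2\mu}\|c(x)\|^2+\frac{\nu}{2\mu}\|c(x)+\mu(y-y_e)\|^2,$$

in which both $x$ and $y$ are variables. Their main result [8, Theorem 3.1] concerns a solution $(x^*,y^*)$ of (NEP) that satisfies the second-order sufficient condition. It states that this point is an isolated minimizer of $\mathcal M(\cdot\,;y^*,\mu,\nu)$ for $\nu>0$ and all $\mu$ below a threshold $\bar\mu$. No constraint qualification is required. The proof examines the Hessian at one point, so it gives no control of the neighborhood as $\mu\to0$. An algorithm, however, decreases $\mu$, does not know $y^*$, and usually computes only an approximate stationary point. It is therefore important to know whether other stationary points can approach $x^*$.

For equality constraints with linearly independent gradients, Bertsekas [1, Proposition 2.4] showed that the Hestenes-Powell function has a unique minimizer in a fixed ball whenever $\mu$ is small and $\|y_e-y^*\|<\delta/\mu$.

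Less is known for degenerate constraints. Fernández and Solodov [6] proved local linear convergence of the method under second-order sufficiency alone, and Izmailov, Kurennoy and Solodov [13] treated noncritical multipliers. These analyses start near $y^*$ and impose a *localization condition*: the accepted subproblem solution must lie within a multiple of the current optimality residual from the current iterate. Hang and Sarabi [9] obtained, for a wider class of problems, quadratic growth that is uniform in the penalty parameter and uniform calmness of the subproblem minimizers. These properties do not exclude stationary points with larger function values.

Rockafellar [17, 18] obtained local strong convexity from strong variational sufficiency, and hence a locally unique minimizer. But convexity does not persist on a fixed ball. If $f=\frac12\|x\|^2$, $c=x_2-x_1^2$ and $y_e=0$, the Hestenes-Powell function has curvature $1-2x_2/\mu$ in the $x_1$ direction at $(0,x_2)$. This is negative at a distance of order $\mu$ from the solution.

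We prove that, under the assumptions of Gill and Robinson, *analyticity of the constraints* is enough to give a unique stationary point in a fixed ball. For $C^k$ constraints we determine the rate at which the ball must be allowed to shrink. We also show that, without a constraint qualification, the correct replacement for Bertsekas' bound $\delta/\mu$ is $\delta/\sqrt\mu$, measured from the multipliers near $y^*$. Under the strong second-order condition the results extend to (NP). We know of no earlier result that excludes all other stationary points on a fixed ball in this degenerate setting.

The proof replaces convexity by a diagonally scaled Euler identity for analytic maps. The curve-selection argument behind it follows Milnor [14, §3] and is related to the Bochnak-Łojasiewicz inequality [3]. Drusvyatskiy and Ioffe [5] used a similar argument to pass from quadratic growth to an error bound for a single semialgebraic function. Their result, applied for each $\mu$, does not provide uniformity in $\mu$. The use of diagonal scalings to accommodate bounds is familiar from the theory of $P$-functions [15].

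Section 2 states the assumptions and gives local estimates for the Lagrangian. Section 3 contains the main theorem and its consequence for the method of multipliers. Section 4 shows that the theorem is sharp. Section 5 removes the second-order condition when all the data are analytic, $y_e=y^*$, and strict minimality is known for one value of $\mu$.

### 1.1. Notation and Terminology

We write $\rho=1/\mu$ and use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For $v=(x,y)$ and $\tau>0$, let $\|v\|_\tau^2=\|x\|^2+\tau\|y\|^2$. The norms $\|\cdot\|_\mu$ and $\|\cdot\|_\rho$ are dual to each other.

The Jacobian of $c$ is $J(x)$. The Lagrangian is $\mathcal L(x,y)=f(x)-y^Tc(x)$, and its Hessian in $x$ is $H(x,y)$. We put $J_*=J(x^*)$ and $H_*=H(x^*,y^*)$.

A *box* is a product of closed intervals, which may be unbounded. The normal cone to a convex set $\Omega$ at $v$ is $\mathcal N_\Omega(v)$, and $\mathcal X=\{x:x_i\ge0,\ i\in\mathcal I\}$. The letter $C$ denotes positive constants that do not depend on $\mu$, $y_e$, the points considered, or the radii $\epsilon$ and $\delta$ chosen in Section 3.

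## 2. The Primal-Dual Subproblem

Let $\mathcal L_A(x)=\mathcal L(x,y_e)+\frac\rho2\|c(x)\|^2$ be the Hestenes-Powell function, and let $\pi(x)=y_e-\rho c(x)$. Then $\nabla\mathcal L_A(x)=\nabla_x\mathcal L(x,\pi(x))$ and

$$\mathcal M(x,y)=\mathcal L_A(x)+\tfrac12\nu\mu\|y-\pi(x)\|^2. \tag{2.1}$$

Given a box $\mathcal B\subseteq\mathbb R^m$, we consider the subproblem

$$\underset{v=(x,y)}{\text{minimize}}\;\;\mathcal M(v)\quad\text{subject to}\quad v\in\Omega=\mathcal X\times\mathcal B. \tag{2.2}$$

This includes both the unconstrained subproblem and the bound-constrained subproblem of [8]. Its stationary points are the zeros in $\Omega$ of the residual

$$\chi(v)=\min\{\|\nabla\mathcal M(v)+\zeta\|_\rho:\zeta\in\mathcal N_\Omega(v)\}.$$

As $\Omega$ is a box, $\zeta_i(v_i-v_i')\ge0$ for every $i$ whenever $v,v'\in\Omega$ and $\zeta\in\mathcal N_\Omega(v)$. Hence every diagonal matrix $W$ with diagonal entries in $[0,\Lambda]$ satisfies

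$$\nabla\mathcal M(v)^TW(v-v')\le\Lambda\,\chi(v)\,\|v-v'\|_\mu. \tag{2.3}$$

For a feasible point $x^*$, let $\mathcal A=\{i\in\mathcal I:x_i^*=0\}$ and $z(y)=\nabla f(x^*)-J_*^Ty$. The multiplier set is the polyhedron

$$\mathcal Y=\{y: z_i(y)\ge0\ (i\in\mathcal A),\ \ z_i(y)=0\ (i\notin\mathcal A)\}.$$

Our assumptions are the following.

- **(i)** $x^*\in\mathcal X$ and $c(x^*)=0$.
- **(ii)** $y^*\in\mathcal Y$.
- **(iii)** $p^TH_*p>0$ for every nonzero $p\in\mathcal S$ with $J_*p=0$, where $\mathcal S=\{p:p_i=0,\ i\in\mathcal A_+\}$ and $\mathcal A_+=\{i:z_i(y^*)>0\}$.

For (NEP) these are exactly the assumptions of [8, Theorem 3.1]. For (NP), condition (iii) is the strong second-order sufficient condition. Strict complementarity is not assumed.

Debreu's lemma [4] states that a quadratic form that is positive definite on the null space of a matrix $B$ becomes positive definite after a large multiple of $\|Bp\|^2$ is added. It follows that

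$$\bar\mu=\sup\{\mu>0: H_*+\rho J_*^TJ_*\text{ is positive definite on }\mathcal S\}$$

lies in $(0,\infty]$. For (NEP), this is the threshold found in [8].

We call $(x',y')$ a *stationary pair* if $x'\in\mathcal X$ and $-\nabla_x\mathcal L(x',y')\in\mathcal N_{\mathcal X}(x')$. It is not required that $c(x')=0$. The first lemma gives estimates that are uniform over the stationary pairs near $(x^*,y^*)$.

**Lemma 2.1.** *Assume* (i)–(iii), *and let $0<\mu_0<\bar\mu$. There are constants $0<\eta\le\theta<\frac14$ and $\sigma,\epsilon_1>0$ for which the following holds with $\rho_1=(1-3\theta)/\mu_0$. Let $(x',y')$ be a stationary pair and $x\in\mathcal X$, and suppose that $\|x'-x^*\|$, $\|y'-y^*\|$ and $\|x-x^*\|$ are at most $\epsilon_1$. Put*

$$s=x-x',\quad u=c(x)-c(x'),\quad z'=\nabla_x\mathcal L(x',y'),\quad \Delta=\mathcal L(x,y')-\mathcal L(x',y').$$

*Then $z'^Ts\ge0$ and*

$$\tfrac12z'^Ts+\sigma\|s\|^2-\tfrac12\rho_1\|u\|^2\ \le\ \Delta\ \le\ z'^Ts+(\|H_*\|+1)\|s\|^2. \tag{2.4}$$

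*If $D$ is diagonal with diagonal entries at least $1-\eta$, and $\|Ds-s\|\le\eta\|s\|$, then*

$$\nabla_x\mathcal L(x,y')^TDs\ \ge\ \tfrac12z'^Ts+\sigma\|s\|^2-\rho_1\|u\|^2. \tag{2.5}$$

**Proof.** Choose $\theta\in(0,\frac14)$ so that $H_*+\rho_1J_*^TJ_*$ is positive definite on $\mathcal S$. By Debreu's lemma there are $K,\sigma>0$ such that

$$p^TH_*p+\rho_1\|J_*p\|^2+K\sum_{i\in\mathcal A_+}p_i^2\ge5\sigma\|p\|^2\quad\text{for all }p.$$

Choose $\eta\in(0,\theta]$ with $(\|H_*\|+2)\eta\le\sigma$. By continuity, we can choose $\epsilon_1$ so that the following hold for all points within the stated distances:

- $\|H(x,y')-H_*\|\le\eta$;
- $\rho_1\big|\|u\|^2-\|J_*s\|^2\big|\le\sigma\|s\|^2$;
- $z_i'\ge4K\epsilon_1$ for $i\in\mathcal A_+$.

We also require the bounds in $\mathcal I\setminus\mathcal A$ to be inactive throughout the closed ball of radius $\epsilon_1$ about $x^*$.

Stationarity gives $z_i's_i\ge0$ for every $i$. If $i\in\mathcal A_+$, then $x_i'=0$ and $0\le s_i\le\epsilon_1$, so that $z_i's_i\ge4Ks_i^2$. Therefore

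$$s^TH_*s\ge4\sigma\|s\|^2-\rho_1\|u\|^2-\tfrac14z'^Ts. \tag{2.6}$$

Taylor's theorem gives $|\Delta-z'^Ts-\frac12s^TH_*s|\le\frac12\eta\|s\|^2$. Together with (2.6), this proves (2.4).

Similarly, $\|\nabla_x\mathcal L(x,y')-z'-H_*s\|\le\eta\|s\|$. Since $z'^TDs\ge\frac34z'^Ts$ and $\|Ds\|\le2\|s\|$, we have

$$\nabla_x\mathcal L(x,y')^TDs\ge\tfrac34z'^Ts+s^TH_*s-(\|H_*\|+2)\eta\|s\|^2.$$

Now (2.5) follows from (2.6). ∎

## 3. Uniform Isolation of the Minimizer

Let $\bar y$ denote the Euclidean projection of $y_e$ onto $\mathcal Y$. We call $(y_e,\mu)$ *$\delta$-admissible* if

$$0<\mu\le\mu_0,\qquad\|\bar y-y^*\|\le\delta,\qquad\|y_e-\bar y\|\le\delta/\sqrt\mu. \tag{3.1}$$

This region contains all estimates in a fixed neighborhood of $y^*$, for all $\mu\le\mu_0$. If the multiplier is unique, then every $y_e$ is admissible once $\mu$ is small enough.

We first construct one stationary point. The comparison of function values is standard (see [6, 9]). The choice of trial point allows $y_e$ to be far from $\mathcal Y$.

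**Lemma 3.1.** *Under the assumptions of Lemma 2.1, there are $\delta_1,\kappa_1>0$ with the following property. For every $\delta_1$-admissible $(y_e,\mu)$ there is a stationary pair $(\hat x,\hat y)$ such that $\hat y=\pi(\hat x)$, $\|\hat x-x^*\|<\epsilon_1$, $\|\hat y-y^*\|\le\epsilon_1$, and*

$$\|\hat x-x^*\|+\operatorname{dist}(\hat y,\mathcal Y)+\sqrt\mu\,\|\hat y-\bar y\|\le\kappa_1\mu\operatorname{dist}(y_e,\mathcal Y). \tag{3.2}$$

**Proof.** Take $\delta_1\le\min\{1,\epsilon_1\}$ and put $w=y_e-\bar y$. Up to an additive constant, $\mathcal L_A$ equals

$$\Phi(x)=\mathcal L(x,\bar y)-f(x^*)+\tfrac12\rho\|c(x)-\mu w\|^2.$$

The optimality conditions for the projection give $w=J_*p$, where $p_i\ge0$ for $i\in\mathcal A$ and $z(\bar y)^Tp=0$. By Carathéodory's theorem for cones, $p$ may be chosen so that its nonzero entries correspond to independent columns of $J_*$. Thus $\|p\|\le C\|w\|$.

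Let $x^0=x^*+\mu p$. Then $\|x^0-x^*\|\le C\delta_1\sqrt{\mu_0}$. For small $\delta_1$, the point $x^0$ therefore belongs to $\mathcal X$ and lies within $\epsilon_1$ of $x^*$. Also $\|c(x^0)-\mu w\|\le C\mu^2\|w\|^2$. The upper bound in (2.4), applied to the stationary pair $(x^*,\bar y)$, gives

$$\Phi(x^0)\le C\mu^2\|w\|^2+C\mu^3\|w\|^4\le C\mu^2\|w\|^2,$$

because $\mu\|w\|^2\le1$.

Let $\hat x$ minimize $\Phi$ over $\{x\in\mathcal X:\|x-x^*\|\le\epsilon_1\}$, and let $\hat y=\pi(\hat x)$. We have $\rho_1\le(1-3\theta)\rho$ and

$$\|c(\hat x)\|^2\le(1+\theta)\|c(\hat x)-\mu w\|^2+(1+\theta^{-1})\mu^2\|w\|^2.$$

The lower bound in (2.4) now yields

$$\Phi(\hat x)\ge\sigma\|\hat x-x^*\|^2+\theta\rho\|c(\hat x)-\mu w\|^2-C\mu^2\|w\|^2.$$

Since $c(\hat x)-\mu w=-\mu(\hat y-\bar y)$ and $\Phi(\hat x)\le\Phi(x^0)$, it follows that

$$\|\hat x-x^*\|+\sqrt\mu\,\|\hat y-\bar y\|\le C\mu\|w\|\le C\delta_1\sqrt\mu.$$

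For small $\delta_1$, this gives $\|\hat x-x^*\|<\epsilon_1$ and $\|\hat y-y^*\|\le\epsilon_1$. The ball constraint is inactive, so $(\hat x,\hat y)$ is a stationary pair.

Finally, $\hat z=\nabla_x\mathcal L(\hat x,\hat y)$ satisfies $\hat z_i\ge0$ for $i\in\mathcal A$ and $\hat z_i=0$ for $i\notin\mathcal A$. Moreover, $\|z(\hat y)-\hat z\|\le C\|\hat x-x^*\|$. Hoffman's bound [12] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. Hence $\operatorname{dist}(\hat y,\mathcal Y)\le C\|\hat x-x^*\|$. ∎

To exclude other stationary points we need, at every other point, a direction along which $\mathcal M$ increases. The radial direction is unsuitable, because the radial derivative of $\|c\|^2$ may be negative and is multiplied by $\rho$. The next lemma shows that a small correction removes this difficulty for analytic maps.

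We use two standard facts (see [2, 7, 11]).

1. Semianalytic sets and linear projections of relatively compact semianalytic sets are subanalytic. So is the difference of two subanalytic sets.
2. If a point $a$ is in the closure of a subanalytic set $G$, then there is an analytic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=a$ and $\gamma(t)\in G$ for $0<t<1$.

**Lemma 3.2.** *Let $h$ be a vector-valued map that is analytic near $0\in\mathbb R^n$, with $h(0)=0$, and let $0<\eta<1$. There are $\Lambda\ge1$ and $\epsilon_2>0$ such that, for every $s$ with $\|s\|\le\epsilon_2$, there are diagonal matrices $D$ and $A$ with diagonal entries in $[1-\eta,\Lambda]$ that satisfy*

$$\|Ds-s\|\le\eta\|s\|,\qquad h'(s)Ds=Ah(s). \tag{3.3}$$

**Proof.** Let $\mathcal F$ consist of the components of $h$ and the coordinate functions $s_1,\dots,s_n$. Choose $\tau_0\le1$ so that $h$ is analytic on a neighborhood of the closed ball of radius $\tau_0$. Consider pairs $(s,\tau)$ with $0<\tau\le\tau_0$ and $\|s\|\le\tau$. Call such a pair *good* if there is a vector $d$ with $\|d-s\|\le\eta\|s\|$ and

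$$(1-\eta)\phi(s)^2\le\phi(s)\nabla\phi(s)^Td,\qquad\tau|\nabla\phi(s)^Td|\le|\phi(s)|\qquad\text{for all }\phi\in\mathcal F.$$

These inequalities say that $\nabla\phi(s)^Td=\alpha_\phi\phi(s)$ for some $\alpha_\phi\in[1-\eta,1/\tau]$. The numbers $\alpha_\phi$ define $D$ and $A$, with $d=Ds$. It therefore suffices to find one $\tau$ for which all pairs $(s,\tau)$ are good. We then take $\epsilon_2=\tau$ and $\Lambda=1/\tau$.

Suppose that there is no such $\tau$. The good pairs form the projection of a relatively compact semianalytic set. The remaining pairs thus form a subanalytic set, and its closure contains the origin. Choose an analytic arc $(s(t),\tau(t))$ that starts at the origin and lies in this set for $t>0$.

Pairs with $s=0$ are good, so $s(t)$ vanishes to a finite order $q\ge1$ at $t=0$. Put $d(t)=ts'(t)/q$. Then $\|d(t)-s(t)\|=o(\|s(t)\|)$, and

$$\nabla\phi(s(t))^Td(t)=\frac tq\,\frac{d}{dt}\phi(s(t)).$$

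If $\phi(s(t))$ vanishes identically, so does this expression. Otherwise $\phi(s(t))$ vanishes to a finite order $q_\phi$, and $q_\phi\ge q$ because $\phi(s)=O(\|s\|)$. In this case the ratio $\nabla\phi(s(t))^Td(t)/\phi(s(t))$ tends to $q_\phi/q\in[1,\infty)$. As $\tau(t)\to0$, the pair $(s(t),\tau(t))$ is good for small $t>0$. This is a contradiction. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $f$ be $C^2$ and $c$ be $C^k$, with $k\ge2$, and assume* (i)–(iii). *Fix $\mu_0\in(0,\bar\mu)$, $\nu>0$ and $R>0$. There are constants $\epsilon,\delta>0$ and $\kappa\ge1$ with the following property. Define*

$$r(\mu)=\begin{cases}\epsilon&\text{if }c\text{ is analytic near }x^*,\\ \min\{\epsilon,\ R\mu^{1/(2k-2)}\}&\text{otherwise.}\end{cases}$$

*For every $\delta$-admissible $(y_e,\mu)$ there is a point $\hat v=(\hat x,\hat y)$ with $\hat x\in\mathcal X$, $\|\hat x-x^*\|<r(\mu)$ and $\hat y=\pi(\hat x)$ such that*

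$$\|\hat x-x^*\|+\operatorname{dist}(\hat y,\mathcal Y)+\sqrt\mu\,\|\hat y-\bar y\|\le\kappa\mu\operatorname{dist}(y_e,\mathcal Y). \tag{3.4}$$

*Moreover, let $\mathcal B$ be any box that contains $\hat y$, for example $\mathbb R^m$, and let*

$$\mathcal C=\{(x,y)\in\mathcal X\times\mathcal B:\|x-x^*\|\le r(\mu)\}.$$

*Then $\hat v$ is the only stationary point of* (2.2) *in $\mathcal C$, and every $v\in\mathcal C$ satisfies*

$$\|v-\hat v\|_\mu^2\le\kappa\big(\mathcal M(v)-\mathcal M(\hat v)\big),\qquad\|v-\hat v\|_\mu\le\kappa\chi(v),\qquad\mathcal M(v)-\mathcal M(\hat v)\le\kappa\chi(v)^2. \tag{3.5}$$

**Proof.** *Choice of constants.* Take $\theta,\eta,\sigma,\epsilon_1$ from Lemma 2.1 and $\delta_1,\kappa_1$ from Lemma 3.1. If $c$ is analytic near $x^*$, let $h(s)=c(x^*+s)$. Otherwise let $h$ be the Taylor polynomial of degree $k$ of this map at $s=0$. In both cases $h$ is analytic, $h(0)=0$, and for small $s$,

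$$\|J(x^*+s)-h'(s)\|\le\psi(\|s\|)\,\|s\|^{k-1}. \tag{3.6}$$

Here $\psi$ is nondecreasing, $\psi(t)\to0$ as $t\to0$, and $\psi\equiv0$ in the analytic case.

Take $\Lambda$ and $\epsilon_2$ from Lemma 3.2, applied to $h$ and $\eta$. Let $L$ be a Lipschitz constant for $J$ on the ball of radius $\epsilon_1$ about $x^*$. Choose $\epsilon\le\frac12\min\{\epsilon_1,\epsilon_2\}$ and $\delta\le\delta_1$ so small that (3.6) holds for $\|s\|\le2\epsilon$ and the number

$$\beta=L\kappa_1\delta+\psi(2\epsilon)(2R)^{k-1}\qquad\text{satisfies}\qquad\frac{1+\nu}{4\theta}(\Lambda+2)^2\beta^2\le\frac\sigma2. \tag{3.7}$$

Since $1/(2k-2)\le\frac12$, we may reduce $\delta$ further so that $\kappa_1\delta\sqrt\mu<r(\mu)$ for all $\mu\le\mu_0$.

Let $\hat v$ be the pair given by Lemma 3.1. It satisfies (3.4) for any $\kappa\ge\kappa_1$, and

$$\|\hat x-x^*\|\le\kappa_1\delta\sqrt\mu<r(\mu). \tag{3.8}$$

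By (2.1), $\nabla\mathcal M(\hat v)=(\hat z,0)$, where $\hat z=\nabla_x\mathcal L(\hat x,\hat y)$. Hence $\hat v$ is stationary for (2.2).

*Quadratic growth.* For $v=(x,y)\in\mathcal C$, put

$$s=x-\hat x,\qquad u=c(x)-c(\hat x),\qquad b=u+\mu(y-\hat y).$$

The relation $y_e=\hat y+\rho c(\hat x)$ gives the identity

$$\mathcal M(v)-\mathcal M(\hat v)=\mathcal L(x,\hat y)-\mathcal L(\hat x,\hat y)+\tfrac12\rho\|u\|^2+\tfrac12\nu\rho\|b\|^2. \tag{3.9}$$

Define

$$E=\hat z^Ts+\|s\|^2+\rho\|u\|^2+\nu\rho\|b\|^2,\qquad\sigma_1=\min\{\theta,\sigma/2\}.$$

Each term of $E$ is nonnegative. From (2.4), (3.9) and $\rho_1\le(1-3\theta)\rho$, we obtain

$$\sigma_1E\le\mathcal M(v)-\mathcal M(\hat v)\le(\|H_*\|+1)E. \tag{3.10}$$

Since $\mu\|y-\hat y\|^2=\rho\|b-u\|^2$, we also have

$$\|v-\hat v\|_\mu^2\le2(1+\nu^{-1})E. \tag{3.11}$$

These inequalities prove the first part of (3.5).

*An approximate Euler identity at $\hat x$.* We have $\|s\|\le2r(\mu)\le2\epsilon$. Let $D$ and $A$ be the matrices that Lemma 3.2 associates with $s$. For $0\le t\le1$, the bounds (3.6) and (3.8) imply that

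$$\|J(\hat x+ts)-h'(ts)\|\le L\|\hat x-x^*\|+\psi(2\epsilon)\big(2r(\mu)\big)^{k-1}\le\beta\sqrt\mu.$$

In the last step we used that either $\psi\equiv0$ or $r(\mu)^{k-1}\le R^{k-1}\sqrt\mu$. Integration over $t$ gives $\|u-h(s)\|\le\beta\sqrt\mu\,\|s\|$. By (3.3), the vector $\xi=J(x)Ds-Au$ can be written as

$$\xi=\big(J(x)-h'(s)\big)Ds+A\big(h(s)-u\big).$$

Consequently,

$$\|\xi\|\le(\Lambda+2)\beta\sqrt\mu\,\|s\|. \tag{3.12}$$

*An ascent direction.* Let $W=\operatorname{diag}(D,A)$. At $v$, the derivatives of $u$ and $b$ in the direction $W(v-\hat v)$ are $Au+\xi$ and $Ab+\xi$, respectively. Differentiating (3.9) therefore gives

$$\nabla\mathcal M(v)^TW(v-\hat v)=\nabla_x\mathcal L(x,\hat y)^TDs+\rho\,u^TAu+\nu\rho\,b^TAb+\rho(u+\nu b)^T\xi.$$

The first term is bounded below by (2.5). The next two sum to at least $(1-\theta)\rho(\|u\|^2+\nu\|b\|^2)$, because $\eta\le\theta$. For the last term, Young's inequality, (3.12) and (3.7) give

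$$\rho\,|(u+\nu b)^T\xi|\le\theta\rho\big(\|u\|^2+\nu\|b\|^2\big)+\frac{1+\nu}{4\theta}\rho\|\xi\|^2\le\theta\rho\big(\|u\|^2+\nu\|b\|^2\big)+\frac\sigma2\|s\|^2.$$

Combining these estimates and using $\rho_1\le(1-3\theta)\rho$, we find that

$$\nabla\mathcal M(v)^TW(v-\hat v)\ge\tfrac12\hat z^Ts+\tfrac12\sigma\|s\|^2+\theta\rho\|u\|^2+(1-2\theta)\nu\rho\|b\|^2\ge\sigma_1E.$$

By (2.3) and (3.11), $\sigma_1E\le C\chi(v)\sqrt E$, and so $E\le C\chi(v)^2$. The remaining parts of (3.5) now follow from (3.11) and (3.10). In particular, $\chi(v)=0$ implies $v=\hat v$. ∎

Theorem 3.1 contains the theorem of Gill and Robinson, with the same range of $\mu$. To see this, take $\mathcal I=\emptyset$, $k=2$, $\mathcal B=\mathbb R^m$, $y_e=y^*$ and $\mu_0=\mu$. Then (3.4) gives $\hat v=(x^*,y^*)$.

The restriction on the dual bounds is mild. By (3.4), $\|\hat y-y^*\|\le(1+\kappa)\delta$. Any fixed box with $y^*$ in its interior is therefore allowed after $\delta$ is reduced. In addition, (2.1) shows that $\hat x$ is the only stationary point of $\mathcal L_A$ on $\mathcal X$ within distance $r(\mu)$ of $x^*$. Thus the uniqueness statement applies to the classical function as well.

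### 3.1. Consequences for the method of multipliers

The second inequality in (3.5) shows that every approximate stationary point in $\mathcal C$ is close to $\hat v$, however it was computed. For exact solutions we obtain the result below. The linear rate is known for $y_0$ near $y^*$ [6, 9]. The new features are that the starting region is larger and that the localization condition is replaced by membership in a ball, which is independent of $\mu$ for analytic constraints.

**Corollary 3.1.** *In the setting of Theorem 3.1, fix $\mu\le\min\{\mu_0,1/(2\kappa)\}$ and $\mathcal B=\mathbb R^m$. Let $\bar y_j$ denote the projection of $y_j$ onto $\mathcal Y$, and let $d_j=\|y_j-\bar y_j\|$. Suppose that*

$$\|\bar y_0-y^*\|\le\delta/2,\qquad d_0\le\delta/(4\kappa\sqrt\mu).$$

*For $j\ge0$, let $(x_{j+1},y_{j+1})$ be any stationary point of* (2.2) *with $y_e=y_j$ and $\|x_{j+1}-x^*\|\le r(\mu)$. Then this sequence exists and is unique, $d_{j+1}\le\kappa\mu\,d_j$, and $(x_j,y_j)$ converges to a point of $\{x^*\}\times\mathcal Y$.*

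**Proof.** If $(y_j,\mu)$ is $\delta$-admissible, then the next iterate exists and is unique. By (3.4) and the nonexpansiveness of the projection,

$$\|x_{j+1}-x^*\|+d_{j+1}\le\kappa\mu\,d_j\le\tfrac12d_j,\qquad\|\bar y_{j+1}-\bar y_j\|\le\kappa\sqrt\mu\,d_j.$$

By induction, the increments of $\bar y_j$ have total length at most $2\kappa\sqrt\mu\,d_0\le\delta/2$, and every $(y_j,\mu)$ is $\delta$-admissible. Hence $\bar y_j$ converges, $d_j\to0$, and $x_j\to x^*$. ∎

## 4. Sharpness of the Theorem

By (2.1), each local minimizer $x$ of $\mathcal L_A$ gives a local minimizer $(x,\pi(x))$ of $\mathcal M$. It is therefore enough to construct additional minimizers of $\mathcal L_A$. We begin with the radius.

**Theorem 4.1.** *Consider* (NEP) *with $n=m=1$, $f(x)=\frac12x^2$ and $y_e=0$.*

- **(a)** *Let $k\ge2$, and let $\tilde r$ be a positive function such that $\tilde r(\mu)/\mu^{1/(2k-2)}\to\infty$ as $\mu\to0$. There are a $C^k$ constraint $c$ and a sequence $\mu_j\to0$ such that $(x^*,y^*)=(0,0)$ satisfies* (i)–(iii) *and, for $\mu=\mu_j$, the function $\mathcal L_A$ has a local minimizer $x_j\in(0,\tilde r(\mu_j))$.*
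- **(b)** *There are a $C^\infty$ constraint $c$ and a sequence $\mu_j\to0$ such that $(0,0)$ satisfies* (i)–(iii) *and, for $\mu=\mu_j$, the function $\mathcal L_A$ has a local minimizer $x_j>0$, with $x_j\to0$.*

**Proof.** Let $\varphi$ be a $C^\infty$ function supported in $[1,3]$ with $\varphi(2)=1$. Given positive sequences $\mu_j$ and $t_j$ with $t_{j+1}\le t_j/4$, define

$$c(x)=\sum_j4\sqrt{\mu_j}\,t_j\,\varphi(x/t_j).$$

The terms have disjoint supports, and the $i$th derivative of the $j$th term is $O(\sqrt{\mu_j}\,t_j^{1-i})$. If

$$\sqrt{\mu_j}\,t_j^{1-k}\to0, \tag{4.1}$$

then $c^{(i)}(x)=o(|x|^{k-i})$ as $x\to0$ for $0\le i\le k$. Thus $c$ is $C^k$, and its derivatives through order $k$ vanish at $0$. Conditions (i)–(iii) hold with $H_*=1$.

For $\mu=\mu_j$ we have

$$\mathcal L_A(2t_j)=10t_j^2,\qquad\mathcal L_A(3t_j)=\tfrac92t_j^2,\qquad\mathcal L_A(4t_j)\ge8t_j^2.$$

It follows that $\mathcal L_A$ has a local minimizer in $(2t_j,4t_j)$.

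For (a), let $t(\mu)=\min\{\tilde r(\mu)/4,\ \mu^{1/(4k-4)}\}$. Then $t(\mu)\to0$ and $\sqrt\mu\,t(\mu)^{1-k}\to0$. Choose $\mu_j\to0$ so rapidly that $t_j=t(\mu_j)$ satisfies $t_{j+1}\le t_j/4$. For (b), take $t_j=4^{-j}$ and $\mu_j=t_j^{2j}$. Then (4.1) holds for every $k$. ∎

Table 1 combines Theorems 3.1 and 4.1. Its second row is obtained by applying Theorem 3.1 with $k$ large.

Table 1: Radius of isolation as $\mu\to0$ under (i)–(iii).

| Constraints | Radius guaranteed for small $\mu$ | Radius that can fail |
|---|---|---|
| $C^k$, $k\ge2$ | $R\mu^{1/(2k-2)}$, for every $R>0$ | any prescribed function of larger order |
| $C^\infty$ | $\mu^a$, for every $a>0$ | every constant |
| analytic | a positive constant | — |

Two further examples show that restrictions in Theorem 3.1 are needed even for polynomial data.

**The distance from the multiplier set.** Consider (NEP) with

$$f(x)=\tfrac12x_1^2,\qquad c(x)=(x_2,\ x_1^2-x_2^2).$$

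Conditions (i)–(iii) hold at $x^*=0$, $y^*=0$, and $\mathcal Y=\{y:y_1=0\}$. Let $\mu\le1/16$ and $y_e=(\mu^{-1/2},0)$, so that $\bar y=y^*$. Then

$$2\mathcal L_A(x)+1=x_1^2+\rho(x_2-\sqrt\mu)^2+\rho(x_1^2-x_2^2)^2.$$

This function is coercive and takes the value $\mu$ at $(\sqrt\mu,\sqrt\mu)$. Every global minimizer therefore has $|x_1|\le\sqrt\mu$ and $|x_2-\sqrt\mu|\le\mu$. For such $x_2$, the second derivative in $x_1$ at $x_1=0$ is

$$2-4\rho x_2^2\le2-4(1-\sqrt\mu)^2<0.$$

Hence the global minimizers have $x_1\neq0$. By symmetry there are at least two, and they lie within $2\sqrt\mu$ of $x^*$. The bound $\delta/\sqrt\mu$ in (3.1) thus cannot be replaced even by $1/\sqrt\mu$. In particular, Bertsekas' larger region depends on his constraint qualification.

**The strong second-order condition.** Let $f=x_1x_2$, $c=x_1+x_2$ and $\mathcal I=\{1,2\}$. At $x^*=0$, $y^*=0$, the critical cone is $\{0\}$. The ordinary second-order sufficient condition therefore holds, although (iii) does not. For every $y_e>0$ and $\mu>0$,

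$$\mathcal L_A(x)=x_1x_2+\tfrac12\rho(x_1+x_2-\mu y_e)^2-\tfrac12\mu y_e^2$$

has the two global minimizers $(\mu y_e,0)$ and $(0,\mu y_e)$ on $\mathcal X$. Thus (iii) cannot be replaced by the ordinary condition when bounds are present.

## 5. Analytic Problems Without a Second-Order Condition

Suppose now that $f$ is also analytic and that $y_e=y^*$. Then strict minimality for one value of $\mu$ already implies uniform isolation. For polynomial data without bounds, the isolation statement can also be deduced from Milnor's observation that the gradients of two nonnegative polynomials cannot point in exactly opposite directions near a common zero [14, §3].

**Theorem 5.1.** *Let $f$ and $c$ be analytic near a feasible point $x^*$. Let $y_e=y^*$, and suppose that $x^*$ is a strict local minimizer of $\mathcal L_A$ on $\mathcal X$ for some $\mu=\mu_0$. Put $v^*=(x^*,y^*)$. There are $\epsilon,\kappa>0$ such that, for all $\mu\in(0,\mu_0]$, all $\nu>0$ and every box $\mathcal B$ containing $y^*$,*

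$$0<\mathcal M(v)-\mathcal M(v^*)\le\kappa\,\chi(v)\,\|v-v^*\|_\mu$$

*whenever $v=(x,y)\in\Omega$, $v\ne v^*$ and $\|x-x^*\|\le\epsilon$. In particular, $v^*$ is the only stationary point of* (2.2) *with $\|x-x^*\|\le\epsilon$.*

**Proof.** Let $\rho_0=1/\mu_0$ and define

$$\ell(x)=\mathcal L(x,y^*)+\tfrac12\rho_0\|c(x)\|^2-f(x^*),\qquad b=c(x)+\mu(y-y^*).$$

Then

$$\mathcal M(v)-\mathcal M(v^*)=\ell(x)+\tfrac12(\rho-\rho_0)\|c(x)\|^2+\tfrac12\nu\rho\|b\|^2.$$

Apply Lemma 3.2 with $\eta=\frac12$ to $h(s)=(c(x^*+s),\ell(x^*+s))$. Choose $\epsilon\le\epsilon_2$ so that $\ell(x)>0$ for $x\in\mathcal X$ with $0<\|x-x^*\|\le\epsilon$. The three terms above are then nonnegative, and their sum vanishes only at $v^*$.

For $s=x-x^*$, write the matrices given by the lemma as $D$ and $\operatorname{diag}(A,\alpha)$, and let $W=\operatorname{diag}(D,A)$. Then

$$\nabla\mathcal M(v)^TW(v-v^*)=\alpha\ell(x)+(\rho-\rho_0)c(x)^TAc(x)+\nu\rho\,b^TAb\ge\tfrac12\big(\mathcal M(v)-\mathcal M(v^*)\big).$$

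The result follows from (2.3) with $\kappa=2\Lambda$. ∎

For example, Theorem 5.1 applies to (NEP) with $f=x_1^4+x_1^2x_2$ and $c=x_2$, at $x^*=0$, $y^*=0$, for any $\mu_0<2$. Condition (iii) fails for this problem.

## 6. Conclusion

Under conditions (i)–(iii), the size of the neighborhood in which the minimizer of the primal-dual augmented Lagrangian is guaranteed to be isolated is governed by the regularity of the constraints. It is independent of $\mu$ for analytic constraints. For $C^k$ constraints it may shrink, with the sharp exponent $1/(2k-2)$. Within this neighborhood, the subproblem has one stationary point and satisfies an error bound that is uniform in a weighted norm. This holds for every multiplier estimate in the region (3.1), whose width $\mu^{-1/2}$ is of the best possible order in the absence of a constraint qualification.

## References

[1] D. P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, New York, 1982.

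[2] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

[3] J. Bochnak and S. Łojasiewicz. A converse of the Kuiper-Kuo theorem. In *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Math. 192, pages 254–261. Springer, 1971.

[4] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica*, 20:295–300, 1952.

[5] D. Drusvyatskiy and A. D. Ioffe. Quadratic growth and critical point stability of semi-algebraic functions. *Math. Program.*, 153:635–653, 2015.

[6] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22:384–407, 2012.

[7] A. M. Gabrielov. Projections of semi-analytic sets. *Funct. Anal. Appl.*, 2:282–291, 1968.

[8] P. E. Gill and D. P. Robinson. A primal-dual augmented Lagrangian. Technical Report NA-08-02, Department of Mathematics, University of California, San Diego, 2008.

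[9] N. T. V. Hang and M. E. Sarabi. Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems. *SIAM J. Optim.*, 31:2665–2694, 2021.

[10] M. R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.*, 4:303–320, 1969.

[11] H. Hironaka. Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*, pages 453–493. Kinokuniya, Tokyo, 1973.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[13] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. *Comput. Optim. Appl.*, 60:111–140, 2015.

[14] J. Milnor. *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.

[15] J. J. Moré and W. C. Rheinboldt. On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings. *Linear Algebra Appl.*, 6:45–68, 1973.

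[16] M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, editor, *Optimization*, pages 283–298. Academic Press, 1969.

[17] R. T. Rockafellar. Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. *Math. Program.*, 198:159–194, 2023.

[18] R. T. Rockafellar. Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming. *Math. Program.*, 199:375–420, 2023.
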